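# Interpolation lower bounds for expanding templates as macros under the well-founded semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasseville, van der Hallen, Janssens and Denecker read templates as second order definitions, and showed that simple non-recursive templates can be expanded as macros. We prove limits on extending this result to calls inside recursive rules, where a call is evaluated by ultimate approximation. We study templates with two equivalent first order bodies: in Kleene's logic, one detects every certain truth and the other every certain falsehood. Under the stable semantics, substitution eliminates such templates. Under the well-founded semantics, a macro that leaves the other rules intact and adds only defined symbols can be forced to compute Lyndon interpolants. Three lower bounds follow. First, one template of this kind on finite domains needs ground macros of size $2^{\Omega(n^{1/4})}$ on $n$ elements. Second, if $\mathrm{P}\neq\mathrm{UP}$ or $\mathrm{P}\neq\mathrm{NP}\cap\mathrm{coNP}$, another has no polynomial macro even when every monotone polynomial-time construct is available, and we identify the exact assumption needed. Third, if the two bodies also work on infinite domains, then a first order macro exists, but no computable function bounds its size.

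## 1 Introduction

A template gives a name to a piece of a specification, so that it can be reused. Dasseville et al. (2015) give templates a declarative meaning as definitions of second order predicates. They also justify the usual implementation, in which each call is replaced by the body of the template. Their rewriting theorem concerns a fragment in which calls occur outside rule bodies. Their full logic also allows calls inside recursive rules, and there substitution can go wrong:

```
{ choose(c,a,b) ← (c ∧ a) ∨ (¬c ∧ b). }

{ a.   b.   c ← choose(c,a,b). }
```

Once `a` and `b` are derived, the call is true whatever the value of `c`, so `c` is derived. After substitution the last rule amounts to $c\leftarrow c\lor\neg c$, which leaves `c` undefined. Here the library designer has an easy remedy: add the redundant disjunct $a\land b$ to the body.

The goal of this paper is to find out how far such remedies go. One obstacle is known: it can be hard to recognize that a call is certainly true, or certainly false. We remove this obstacle by considering *split* templates. These come with one first order body that recognizes all certain truths and another that recognizes all certain falsehoods. They keep the data complexity of definitions polynomial, and under the stable semantics they can be substituted away. For the well-founded semantics, all that remains is to merge the two bodies into one macro.

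We show that this last step is as hard as interpolation. Macros are understood liberally: they may use auxiliary predicates, recursion and negation, and they need only be correct in paradox-free definitions. They may not alter the user's rules or introduce new open symbols.

In the first part of the paper, we extract a monotone function from every macro. In the second, we turn any Lyndon interpolation problem into a split template for which this function yields an interpolant. We then derive three lower bounds:

- One template, split on finite domains, has only exponentially large ground macros (Theorem 6.1).
- Allowing all monotone polynomial-time constructs provides macros for all such templates exactly when a monotone separation property holds for NP. That property implies $\mathrm{P}=\mathrm{UP}=\mathrm{NP}\cap\mathrm{coNP}$ (Theorem 6.3).
- Templates that are split on all domains have first order macros, but of uncomputably large size (Theorem 6.5).

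## 2 Related Work

Templates and macros for answer set programming were introduced by Ianni et al. (2004) and Baral et al. (2006). We work in the framework of Dasseville et al. (2015). Later work on higher order rules, such as that of Charalambidis et al. (2025), determines which queries whole programs express. Our question is whether a single call can be replaced independently of the rules around it.

Finding a formula whose Kleene value equals its supervaluation is known as semantic minimization (Reps et al. 2002). For circuits it is known as hazard-free computation (Jukna 2021). The closest lower bounds are those of Ikenmeyer et al. (2019). They bound hazard-free complexity from below by the monotone complexity of a *derivative*, and obtain exponential bounds even for monotone polynomial-time functions. Bessiere et al. (2009) use monotone circuits in a similar way for constraint propagators.

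These arguments show that truth alone, or falsehood alone, is hard to detect with a monotone circuit. They give no superpolynomial bound for a split template, and they do not apply once all monotone polynomial-time constructs are admitted. Ikenmeyer et al. (2023) and London Arazi and Shpilka (2024) showed that derivatives are not optimal for formulas. To our knowledge, no superpolynomial gap has been published. Corollary 6.2 gives an exponential one, for circuits.

Approximation fixpoint theory has a four-valued version with symmetric approximators (Denecker et al. 2000) and a three-valued version (Denecker et al. 2004). The framework of Dasseville et al. follows the latter. Corollary 6.4 separates the two computationally, under a standard assumption.

Several ingredients are borrowed. Merging compatible three-valued formulas is the subject of the compatibility theorem of Blamey (1986), and Theorem 6.5(1) is a version of it. Our contribution is a reduction in the other direction, from interpolation to merging. The hard interpolation problems are classical (Friedman 1976; Mundici 1984; Alon and Boppana 1987; Krajíček 1997). Our use of twin predicates is a form of the slice technique of Berkowitz (1982). Proposition 4.6 uses the alternating fixpoint of Van Gelder (1993).

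## 3 Preliminaries

**Partial interpretations.** Vocabularies are finite and relational, and equality is available. A partial interpretation $\mathcal I$ gives each domain atom a value $\mathbf t$, $\mathbf f$ or $\mathbf u$. The precision order, given by $\mathbf u\leq_p\mathbf t$ and $\mathbf u\leq_p\mathbf f$, is extended pointwise. An interpretation without $\mathbf u$ is *exact*. A *completion* of $\mathcal I$ is an exact $I\geq_p\mathcal I$. We write $\mathcal I[U:v]$ for the result of giving all atoms in $U$ the value $v$.

**Formulas.** First order formulas are evaluated by Kleene's truth assignment. This assignment is $\leq_p$-monotone, and it is classical on exact interpretations. Suppose that each predicate occurs in a sentence with only one polarity. Then the sentence is $\mathbf t$ in $\mathcal I$ iff it holds in the *least favourable* completion. This completion makes the unknown atoms of positive predicates false and those of negative predicates true.

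**Templates and calls.** A template $\{\forall\bar R\,(T(\bar R)\leftarrow\varphi)\}$ defines a second order predicate $T$. We consider non-recursive templates whose arguments $\bar R$ are predicates. Inside a recursive rule, these arguments may be partial. We give the call the value of the *ultimate approximation*
$$\widetilde T(\mathcal I)=\mathrm{glb}_{\leq_p}\{\varphi^I\mid I\text{ a completion of }\mathcal I\}.$$
Dasseville et al. do not spell out the value of a call on partial arguments, but this is how they extend all connectives, quantifiers and aggregates. It is also the value they give to the nested definition $\{e\leftarrow\varphi\}$ when $e$ is true. We call $T$ *tractable* if $\widetilde T$ is computable in polynomial time on finite domains.

**Rule sets.** Fix a domain and an exact context, that is, values for the parameters. A rule set then amounts to one ground rule $p\leftarrow B_p$ for each defined atom $p$, where $B_p$ is $\leq_p$-monotone. All sets of atoms in this paragraph consist of defined atoms.

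An interpretation $\mathcal I$ is *closed* if $B_p(\mathcal I)=\mathbf t$ implies $p^{\mathcal I}=\mathbf t$. A set $U$ of unknown atoms is *unfounded* if $B_p(\mathcal I[U:\mathbf f])=\mathbf f$ for all $p\in U$. Following Dasseville et al., $\mathcal I$ is *partial stable* if:

1. $p^{\mathcal I}=B_p(\mathcal I)$ for every defined atom $p$;
2. (prudence) $\mathcal I[Z:\mathbf u][U:\mathbf t]$ is never closed when $Z$ is a non-empty set of true atoms and $U$ a set of unknown atoms;
3. (braveness) no non-empty set is unfounded.

The *well-founded* interpretation is the $\leq_p$-least partial stable one. The *stable* interpretations are the exact partial stable ones. The rule set is *paradox-free* in the context if its well-founded interpretation is exact.

An *induction* starts with all defined atoms unknown. Each step either makes true an unknown atom whose body is true, or makes false a non-empty unfounded set. The next result is due to Denecker and Vennekens (2007). We check it for the definitions above.

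**Proposition 3.1.** *On a finite domain, every maximal induction ends in the well-founded interpretation.*

*Proof.* Let $\mathcal I$ be the last stage. Conditions 1 and 3 follow from monotonicity and maximality. For prudence, take the first atom of $Z$ that was made true. The preceding stage is $\leq_p\mathcal I[Z:\mathbf u][U:\mathbf t]$, so the latter is not closed. Hence $\mathcal I$ is partial stable.

Now let $\mathcal S$ be any partial stable interpretation. We show that each step from a stage $\mathcal J\leq_p\mathcal S$ stays below $\mathcal S$. This is clear if the step makes an atom true. Suppose it makes $U$ false.

Start from $\mathcal S$ and reset to $\mathbf u$ the true atoms that are not true in $\mathcal J$. By prudence and condition 1, they can be restored one at a time, each with a true body. Suppose one of them is in $U$. Let $p$ be the first such atom, and $\mathcal K$ the interpretation just before it is restored. Then $\mathcal K[U:\mathbf f]$ is above both $\mathcal K$ and $\mathcal J[U:\mathbf f]$. So $B_p$ is both true and false in it, which is impossible.

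Thus no atom of $U$ is true in $\mathcal S$. Those that are unknown in $\mathcal S$ form an unfounded set there, so by braveness there are none. ∎

The greatest unfounded set is found by starting with the set $U$ of all unknown atoms and repeatedly removing atoms whose body is not false in $\mathcal I[U:\mathbf f]$. Hence the well-founded interpretation of a fixed first order rule set with calls to tractable templates is computable in polynomial time.

## 4 Macros under stable and well-founded semantics

### 4.1 Split templates

**Definition 4.1.** First order sentences $\varphi_{\mathbf t}$ and $\varphi_{\mathbf f}$ *split* $T$ on a domain $D$ if, for every partial interpretation $\mathcal I$ on $D$,
$$\varphi_{\mathbf t}^{\mathcal I}=\mathbf t\iff\widetilde T(\mathcal I)=\mathbf t,\qquad\varphi_{\mathbf f}^{\mathcal I}=\mathbf f\iff\widetilde T(\mathcal I)=\mathbf f.$$
A template is *split* on a class of domains if one pair splits it on all of them.

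Both sentences define $T$ on exact interpretations. A template that is split on finite domains is tractable. For split templates our reading of calls is hard to avoid: $\widetilde T$ is the only $\leq_p$-monotone reading that is at least as precise as both bodies.

In the next two propositions, $\Delta$ is a rule set whose bodies are built from first order atoms and calls of $T$ by $\neg,\land,\lor$ and first order quantifiers. We assume that $T$ is split on the domain in question.

**Proposition 4.2.** *Replacing positive calls by $\varphi_{\mathbf t}$ and negative calls by $\varphi_{\mathbf f}$ preserves the stable interpretations of $\Delta$.*

*Proof.* By structural induction, the replacement preserves whether a positive subformula is $\mathbf t$ and whether a negative subformula is $\mathbf f$. So it preserves which bodies are true in any partial interpretation. For an exact interpretation, conditions 1 and 2 depend on nothing else, and condition 3 is vacuous. ∎

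Under the well-founded semantics, one guessed bit per call is enough.

**Proposition 4.3.** *Obtain $\Delta'$ by replacing each call with $(w\land\varphi_{\mathbf t})\lor(\neg w\land\varphi_{\mathbf f})$, where $w$ is a new propositional parameter for that call. A finite exact $I$ is a well-founded interpretation of $\Delta$ iff some exact expansion of $I$ is one of $\Delta'$.*

*Proof.* Suppose an induction for $\Delta$ ends in $I$. Give each $w$ the value of its call in $I$. On interpretations below $I$, each call and its replacement have the same value. So the same sequence is an induction for $\Delta'$.

Conversely, for any value of $w$, the replacement is at most as precise as the call. So every induction for $\Delta'$ is one for $\Delta$. An induction ending in an exact interpretation is maximal, and Proposition 3.1 applies. ∎

This rewriting changes the nature of a definition. The defined symbols can no longer be computed from the original parameters by running an induction, because a wrong guess may produce a paradox. We now turn to replacements that make no guesses.

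### 4.2 Macros

We describe the constructs available to a macro semantically. Let $\mathrm{lo}(\mathcal I)$ be the set of ground literals that are true in $\mathcal I$, and $\mathrm{up}(\mathcal I)$ the set of those that are not false. For an arbitrary set $K$ of literals, let $K^*$ consist of the literals whose complement is not in $K$. Then $K^{**}=K$, the map $K\mapsto K^*$ reverses inclusion, and $\mathrm{lo}(\mathcal I)^*=\mathrm{up}(\mathcal I)$.

**Definition 4.4.** A monotone function $m$ from sets of literals to $\{0,1\}$ *represents* a ground body $B$ if, for all $\mathcal I$,
$$B(\mathcal I)=\mathbf t\iff m(\mathrm{lo}(\mathcal I))=1,\qquad B(\mathcal I)=\mathbf f\iff m(\mathrm{up}(\mathcal I))=0.$$

Sets of literals are four-valued interpretations, so $m$ is a symmetric four-valued extension of $B$.

Representations compose. An atom is represented by a membership test. If $m$ represents $B$, then $K\mapsto 1-m(K^*)$ represents $\neg B$. If $F$ is a monotone boolean function and $m_i$ represents $B_i$, then $F(m_1,\dots,m_k)$ represents $\widetilde F(B_1,\dots,B_k)$. This covers $\land,\lor,\forall,\exists$ and every monotone generalized quantifier. It also covers cardinality aggregates, since "exactly $z$" has the same three-valued meaning as "at least $z$, and not at least $z+1$".

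**Definition 4.5.** A *macro* for $T(\bar R)$ on a finite domain $D$ is a ground rule set $\Pi$, given with representations of its bodies. It defines an atom $q$ and any number of new auxiliary atoms, and its parameters are the domain atoms of $\bar R$. It must satisfy the following condition.

> Let $\Gamma$ be a first order rule set that does not define $q$ or mention the auxiliary atoms. In every exact context on $D$ in which $\Gamma\cup\{q\leftarrow T(\bar R)\}$ is paradox-free, its well-founded interpretation and that of $\Gamma\cup\Pi$ agree on $q$.

The *size* of $\Pi$ is the number of its rules plus the total size of smallest monotone circuits for its representations. Monotone circuits use binary $\land$, binary $\lor$ and constants.

A *polynomial macro* is a family of macros $\Pi_n$ on $\{1,\dots,n\}$ with polynomially many rules, whose representations are uniformly computable in time polynomial in $n$.

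Grounding a fixed first order rule set gives polynomial size, even with cardinality aggregates and arbitrary built-in relations. Polynomial macros allow much more computation. For example, they may use any monotone generalized quantifier that is decidable in polynomial time.

**Proposition 4.6.** *For every macro $\Pi$ there is a monotone function $M$ on sets of $\bar R$-literals such that*
$$\widetilde T(\mathcal I)=\mathbf t\ \Rightarrow\ M(\mathrm{lo}(\mathcal I))=1,\qquad\widetilde T(\mathcal I)=\mathbf f\ \Rightarrow\ M(\mathrm{up}(\mathcal I))=0.\tag{1}$$
*If $\Pi$ has size $\sigma$, then $M$ has a monotone circuit of size $O(\sigma^3)$. For a polynomial macro, $M$ is computable in polynomial time.*

*Proof.* Let $H$ be the set of atoms defined by $\Pi$, and let $m_p$ represent the body of $p\in H$. For $Z\subseteq H$, write $\neg Z=\{\neg p\mid p\in Z\}$. For a set $K$ of $\bar R$-literals and $W\subseteq H$, let $S_K(W)$ be the least fixpoint of
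$$V\mapsto\{p\in H\mid m_p(K\cup V\cup\neg(H\setminus W))=1\}.$$
This set is monotone in $K$ and antitone in $W$. Hence $S_K(S_{K^*}(V))$ is monotone in both $K$ and $V$. Let $V_K$ be its least fixpoint in $V$, and put $M(K)=1$ iff $q\in V_K$.

*Cost.* Unrolling $|H|$ rounds gives a monotone circuit of size $O(\sigma^2)$ that computes $S_K(W)$ from $K$ and $H\setminus W$. The bits of $K^*$ and $H\setminus V$ are negations of bits of $K$ and $V$. So the dual circuit computes $H\setminus S_{K^*}(V)$ monotonically from $K$ and $V$. Composing the two circuits and unrolling another $|H|$ rounds gives size $O(\sigma^3)$. The same iterations give the time bound.

*A test definition.* Suppose $\widetilde T(\mathcal I)\neq\mathbf u$. Let $\Gamma$ consist of the following rules, the first one for each $R$ in $\bar R$:
$$\forall\bar x\,\big(R(\bar x)\leftarrow R^{\mathbf t}(\bar x)\lor(R^{\mathbf u}(\bar x)\land s)\big),\qquad r\leftarrow\neg q,\qquad s\leftarrow\neg s\land\neg q\land\neg r.$$
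In the context, $R^{\mathbf t}$ and $R^{\mathbf u}$ contain the tuples on which $R$ is true and unknown, respectively, in $\mathcal I$. An induction can begin by giving $\bar R$ exactly the value $\mathcal I$.

With the rule $q\leftarrow T(\bar R)$, it can next give $q$ the value $\widetilde T(\mathcal I)$. Then $r$ gets the opposite value, $s$ becomes false, and so do the remaining atoms of $\bar R$. Thus this rule set is paradox-free in the context.

Now take a maximal induction for $\Gamma\cup\Pi$ that begins by giving $\bar R$ the value $\mathcal I$. By Definition 4.5 and Proposition 3.1, some step gives $q$ the value $\widetilde T(\mathcal I)$. Up to and including that step, $r$ and $s$ stay unknown and $\bar R$ keeps the value $\mathcal I$. Indeed, while $q,r,s$ are unknown, the bodies of $r$, $s$ and the remaining $\bar R$-atoms are not true. Making unknown atoms false cannot falsify the bodies of $r$ and $s$. So no unfounded set contains $r$ or $s$, and therefore none contains a remaining $\bar R$-atom.

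*An invariant.* Put $L=\mathrm{lo}(\mathcal I)$. Let $V,W\subseteq H$ be any sets with
$$V=S_L(W),\qquad W=S_{L^*}(V).\tag{2}$$
Consider the stages up to and including the one at which $q$ is decided. Let $J_{\mathbf t}$ and $J_{\mathbf f}$ be the sets of true and false atoms of $H$ at such a stage. We claim that $J_{\mathbf t}\subseteq V$ and $J_{\mathbf f}\cap W=\emptyset$. Initially both sets are empty.

If a step makes $p$ true, then $m_p(L\cup J_{\mathbf t}\cup\neg J_{\mathbf f})=1$ before the step. By the invariant and monotonicity, $m_p(L\cup V\cup\neg(H\setminus W))=1$. So $p\in V$.

If a step makes a set false, then after the step every $p\in J_{\mathbf f}$ has a false body:
$$m_p\big(L^*\cup(H\setminus J_{\mathbf f})\cup\neg(H\setminus J_{\mathbf t})\big)=0.$$
Since $H\setminus V\subseteq H\setminus J_{\mathbf t}$, the set $H\setminus J_{\mathbf f}$ is closed under the operator defining $S_{L^*}(V)$. Hence $W\subseteq H\setminus J_{\mathbf f}$. This proves the claim.

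The pair $(V_L,\,S_{L^*}(V_L))$ satisfies (2). So if $q$ becomes true, then $q\in V_L$. The pair $(S_L(V_{L^*}),\,V_{L^*})$ also satisfies (2). So if $q$ becomes false, then $q\notin V_{L^*}$. These are the two implications in (1). ∎

## 5 Building templates from interpolation problems

**Definition 5.1.** An *interpolation problem* is a pair of first order sentences $\alpha(\bar P,\bar X)$ and $\beta(\bar P,\bar Y)$ in negation normal form. The tuples $\bar P,\bar X,\bar Y$ are disjoint, and the symbols $\bar P$ occur only positively in $\alpha$ and only negatively in $\beta$. The problem is *disjoint* on $D$ if $\alpha\land\beta$ has no model with domain $D$.

We want a template that is true when $\bar X$ satisfies $\alpha$ and false when $\bar Y$ satisfies $\beta$. The difficulty is to keep it split: evaluating a call must never require deciding whether a partial witness can be completed. We let a witness fail in two ways, by being too small or too large, and give the two failures opposite effects.

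### 5.1 The template

Give each $X_i$ a twin $X_i'$ of the same arity. Let $\alpha^+$ be $\alpha$ with every literal $\neg X_i(\bar x)$ replaced by $X_i'(\bar x)$. Define
$$a_2=\bigvee_i\exists\bar x\,(X_i(\bar x)\land X_i'(\bar x)),\qquad a_1=a_2\lor\Big(\alpha^+\land\bigwedge_i\forall\bar x\,(X_i(\bar x)\lor X_i'(\bar x))\Big).$$
The *$X$-level* of an exact interpretation is $2$ if $a_2$ holds, $1$ if only $a_1$ holds, and $0$ otherwise. It is monotone in $\bar X,\bar X'$. It equals $1$ exactly when every twin is the complement of its partner and $\alpha$ holds.

Define $b_1$, $b_2$ and the *$Y$-level* in the same way from $\beta$. On a domain where the problem is disjoint, the two levels are never both $1$. The template is given by this table:

| | $Y$-level 0 | $Y$-level 1 | $Y$-level 2 |
|---|:---:|:---:|:---:|
| $X$-level 0 | **f** | **f** | **t** |
| $X$-level 1 | **t** | impossible | **t** |
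| $X$-level 2 | **t** | **f** | **f** |

Formally, put
$$\begin{aligned}
\varphi_{\mathbf t}&=(a_1\land\neg a_2)\lor(\neg a_2\land b_2)\lor(a_1\land\neg b_1),\\
\psi&=(b_1\land\neg b_2)\lor(\neg a_1\land\neg b_2)\lor(a_2\land b_1),\qquad\varphi_{\mathbf f}=\neg\psi.
\end{aligned}$$
Let $T_{\alpha,\beta}(\bar P,\bar X,\bar X',\bar Y,\bar Y')$ be the template with body $\varphi_{\mathbf t}$. It is simple and non-recursive in the sense of Dasseville et al. Apart from the centre of the table, $\varphi_{\mathbf t}$ holds exactly in the $\mathbf t$-cells and $\psi$ exactly in the $\mathbf f$-cells.

**Proposition 5.2.** *The sentences $\varphi_{\mathbf t}$ and $\varphi_{\mathbf f}$ split $T_{\alpha,\beta}$ on every domain on which the problem is disjoint.*

*Proof.* Both sentences define the template on such a domain. The implications from left to right in Definition 4.1 therefore follow from $\leq_p$-monotonicity.

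Suppose that all completions of $\mathcal I$ satisfy the template. Make the unknown $\bar P$-atoms false. Let $x$ and $x'$ be the $X$-levels obtained by making all unknown atoms of $\bar X,\bar X'$ false and true, respectively. Define $y$ and $y'$ likewise. The two choices are independent, so every cell in $\{x,x'\}\times\{y,y'\}$ is a $\mathbf t$-cell. Least favourable completions show that, in $\mathcal I$,
$$a_1=\mathbf t\iff x\geq1,\qquad\neg a_2=\mathbf t\iff x'\leq1,$$
$$b_2=\mathbf t\iff y=2,\qquad\neg b_1=\mathbf t\iff y'=0.$$

- If $x=0$, the table forces $y=y'=2$, and then $x'\leq1$. The second disjunct of $\varphi_{\mathbf t}$ is true.
- If $x'=2$, the table forces $y=y'=0$, and then $x\geq1$. The third disjunct is true.
- Otherwise the first disjunct is true.

Suppose instead that no completion satisfies the template. Make the unknown $\bar P$-atoms true, and define $x,x',y,y'$ as before. Now every cell in $\{x,x'\}\times\{y,y'\}$ is an $\mathbf f$-cell. In $\mathcal I$,
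$$b_1=\mathbf t\iff y\geq1,\qquad\neg b_2=\mathbf t\iff y'\leq1,$$
$$\neg a_1=\mathbf t\iff x'=0,\qquad a_2=\mathbf t\iff x=2.$$

- If $y=0$, the table forces $x=x'=0$, and then $y'\leq1$. The second disjunct of $\psi$ is true.
- If $y'=2$, the table forces $x=x'=2$, and then $y\geq1$. The third disjunct is true.
- Otherwise the first disjunct is true. ∎

### 5.2 Macros yield interpolants

For an exact interpretation $G$ of $\bar P$, let $K_G$ consist of the atoms true in $G$ and all literals, of both signs, over $\bar X,\bar X'$. It contains no literal over $\bar Y,\bar Y'$.

**Proposition 5.3.** *Let the problem be disjoint on a finite domain, and let $M$ be a monotone function satisfying (1) for $T_{\alpha,\beta}$ on that domain. Then $G\mapsto M(K_G)$ is monotone. It equals $1$ if $G\models\exists\bar X\,\alpha$, and $0$ if $G\models\exists\bar Y\,\beta$.*

*Proof.* Monotonicity is immediate.

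Suppose $G\models\exists\bar X\,\alpha$. Let $\mathcal I$ interpret $\bar X$ by a witness and $\bar X'$ by its complement. Let it make the true atoms of $G$ true and leave everything else unknown. Since $\alpha$ is positive in $\bar P$, every completion has $X$-level $1$. So the call is true in $\mathcal I$. As $\mathrm{lo}(\mathcal I)\subseteq K_G$, we get $M(K_G)=1$.

Suppose $G\models\exists\bar Y\,\beta$. Let $\mathcal I$ interpret $\bar Y$ by a witness and $\bar Y'$ by its complement. Let it make the false atoms of $G$ false and leave everything else unknown. Every completion has $Y$-level $1$, so the call is false in $\mathcal I$. As $K_G\subseteq\mathrm{up}(\mathcal I)$, we get $M(K_G)=0$. ∎

## 6 Lower bounds

### 6.1 First order rules with aggregates

We use the following theorem of Alon and Boppana (1987). Let $k=\lfloor\sqrt n\rfloor$. A monotone circuit on $n$-vertex graphs that accepts all graphs with a clique of size $k+1$, and rejects all $k$-colourable graphs, has size $2^{\Omega(n^{1/4})}$.

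**Theorem 6.1.** *There is a first order template with arguments of arity at most two, split on finite domains, for which every macro on $n$ elements has size $2^{\Omega(n^{1/4})}$. In particular, no finite first order rule set is a macro for it on all finite domains, even with auxiliary predicates, cardinality aggregates and built-in relations.*

*Proof.* Let $\bar P$ consist of a binary $E$ and a unary $N$. The elements outside $N$ serve as colours. Take the negation normal forms of
$$\begin{aligned}
\alpha={}&\exists z\,\forall c\,\big(N(c)\lor\exists v\,(X(c,v)\land E(z,v))\big)\\
&\land\ \forall c,d,v,w\,\big(X(c,v)\land X(d,w)\land c\neq d\Rightarrow E(v,w)\big),\\[2pt]
\beta={}&\forall v\,\exists c\,\big(Y(v,c)\land\neg N(c)\big)\ \land\ \forall v,w,c\,\big(Y(v,c)\land Y(w,c)\Rightarrow\neg E(v,w)\big).
\end{aligned}$$
The polarities are as required. Consider a finite structure with $k$ colours. If $\alpha$ holds, it yields a list of $k+1$ elements in which any two entries are $E$-related in some direction. If $\beta$ holds too, two entries share a colour, which is a contradiction. So the problem is disjoint on finite domains, and $T_{\alpha,\beta}$ is split there by Proposition 5.2.

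Take a macro of size $\sigma$ on $n$ elements. Fix $N$ so that there are $k=\lfloor\sqrt n\rfloor$ colours, and let $E$ range over undirected loopless graphs. Graphs with a clique of size $k+1$ satisfy $\exists X\,\alpha$, and $k$-colourable graphs satisfy $\exists Y\,\beta$. Each bit of $K_G$ is an edge variable or a constant. By Propositions 4.6 and 5.3, a monotone circuit of size $O(\sigma^3)$ separates the two classes. The bound follows. ∎

Under the stable semantics, Proposition 4.2 eliminates this same template with linear overhead and no new symbols.

There is also a consequence for circuits over $\land,\lor,\neg$. A circuit has a *1-hazard* at a partial input if its Kleene value is $\mathbf u$ although all completions give $\mathbf t$. A *0-hazard* is defined dually. The *derivative* of a boolean function $F$ at an exact input $I$ maps a set $U$ of variables to $1$ iff $\widetilde F(I[U:\mathbf u])=\mathbf u$.

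**Corollary 6.2.** *There are boolean functions $F_n$ of $O(n^2)$ variables with the following properties.*

1. *They have polynomial-size formulas without 1-hazards, and also polynomial-size formulas without 0-hazards.*
2. *All their derivatives have polynomial-size monotone formulas.*
3. *Every circuit for $F_n$ with neither kind of hazard has size $2^{\Omega(n^{1/4})}$.*

*The formulas in 1 and 2 have constant depth if unbounded fan-in is allowed.*

*Proof.* Let $F_n$ be the template of Theorem 6.1 on $n$ elements. Grounding $\varphi_{\mathbf t}$ and $\varphi_{\mathbf f}$ gives 1.

If $F_n(I)=\mathbf t$, the derivative says that $\varphi_{\mathbf t}$ is not true in $I[U:\mathbf u]$. A literal is true there iff it is true in $I$ and its atom is outside $U$. De Morgan's laws therefore give a monotone formula in $U$. If $F_n(I)=\mathbf f$, use $\psi$ instead. This gives 2.

For 3, push the negations of a hazard-free circuit to its inputs. This at most doubles its size and preserves its Kleene values. The result is a monotone circuit representing $\widetilde F_n$, and hence a macro with one rule. ∎

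### 6.2 Arbitrary monotone constructs

The compositional framework makes it easy to add language constructs. One might hope to escape Theorem 6.1 by adding stronger monotone quantifiers. We now allow all polynomial-time ones at once.

Bit strings of equal length are ordered bitwise. We use the theorem of Fagin (1974): every NP property of finite structures is definable in existential second order logic.

**Theorem 6.3.** *The following are equivalent.*

*(a) Every tractable template has a polynomial macro.*

*(b) Every first order template that is split on finite domains has a polynomial macro.*

*(c) For all disjoint $A,B\in\mathrm{NP}$ with $A$ upward closed and $B$ downward closed, some upward closed set in $\mathrm P$ contains $A$ and is disjoint from $B$.*

*These statements hold if $\mathrm P=\mathrm{NP}$. They imply that any two disjoint NP sets are separated by a set in $\mathrm P$, and hence that $\mathrm P=\mathrm{UP}=\mathrm{NP}\cap\mathrm{coNP}$.*

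*Proof.* Clearly (a) implies (b).

Assume (b), and let $A,B$ be as in (c). Let $\bar P$ consist of a binary $<$ and a unary $Q$. By Fagin's theorem, there is a first order $\alpha$, with witness symbols $\bar X$ that include $\prec$ and $Z$, expressing that:

- $\prec$ is a strict linear order contained in $<$;
- $Z\subseteq Q$;
- the other witnesses certify that the string given by $(\prec,Z)$ belongs to $A$.

Define $\beta$ in the same way for $B$, with new witnesses $\prec',Z',\dots$ and both inclusions reversed. The symbols $<$ and $Q$ occur only in these inclusions, with the required polarities.

In a finite model of $\alpha\land\beta$, the linear order $\prec$ is contained in the linear order $\prec'$, so they are equal. Also $Z\subseteq Z'$. Hence a string in $A$ lies below a string in $B$, which is impossible. So the problem is disjoint on finite domains.

By Proposition 5.2 and (b), $T_{\alpha,\beta}$ has a polynomial macro. For a non-empty string $w$, let $G_w$ be its usual ordered structure. By Propositions 4.6 and 5.3, the map $w\mapsto M(K_{G_w})$ is a monotone polynomial-time separator. The empty string is treated separately. This gives (c).

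Assume (c), and let $T$ be tractable. Encode sets of literals on $\{1,\dots,n\}$ by their characteristic vectors, followed by $n$ ignored bits. Put
$$\begin{aligned}
A&=\{K\mid\mathrm{lo}(\mathcal I)\subseteq K\text{ for some }\mathcal I\text{ with }\widetilde T(\mathcal I)=\mathbf t\},\\
B&=\{K\mid K\subseteq\mathrm{up}(\mathcal J)\text{ for some }\mathcal J\text{ with }\widetilde T(\mathcal J)=\mathbf f\}.
\end{aligned}$$
These sets are in NP and are closed in the required directions. They are disjoint, because $\mathrm{lo}(\mathcal I)\subseteq\mathrm{up}(\mathcal J)$ implies that $\mathcal I$ and $\mathcal J$ have a common completion.

Let $m$ be the characteristic function of a separator given by (c). It satisfies (1). If $\widetilde T(\mathcal I)\neq\mathbf t$, a falsifying completion shows that $\mathrm{lo}(\mathcal I)\in B$. If $\widetilde T(\mathcal I)\neq\mathbf f$, a satisfying completion shows that $\mathrm{up}(\mathcal I)\in A$. So $m$ represents $\widetilde T$, and the single rule for $q$ with this representation is a polynomial macro. This gives (a).

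If $\mathrm P=\mathrm{NP}$, then $A$ itself is a separator in (c). Finally, let $A_0,B_0$ be any disjoint NP sets, and write $\bar w$ for the bitwise complement of $w$. Distinct strings of the form $w\bar w$ are incomparable. So (c) applies to the upward closure of $\{w\bar w\mid w\in A_0\}$ and the downward closure of $\{w\bar w\mid w\in B_0\}$. This separates $A_0$ from $B_0$ in polynomial time. The equality $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$ follows at once. Grollmann and Selman (1988) showed that $\mathrm P\neq\mathrm{UP}$ yields disjoint NP sets with no separator in P, so $\mathrm P=\mathrm{UP}$ follows as well. ∎

**Corollary 6.4.** *Suppose that $\mathrm P\neq\mathrm{UP}$ or $\mathrm P\neq\mathrm{NP}\cap\mathrm{coNP}$. Then there is a first order template, split on finite domains, whose ultimate approximation has no polynomial-time representation.*

*Proof.* Such a representation would give a polynomial macro with one rule. ∎

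Under this assumption, the three-valued framework of Dasseville et al. thus admits efficient constructs that no efficient symmetric four-valued semantics reproduces.

### 6.3 Infinite domains

The template of Theorem 6.1 depends on the finite pigeonhole principle. If a template is split on infinite domains too, a macro does exist.

We use the theorem of Lyndon (1959). A valid implication between relational first order sentences has an interpolant in which each predicate other than equality occurs only with polarities that it has on both sides.

**Theorem 6.5.** *Consider templates that are split on all domains, finite and infinite.*

1. *Each has a first order body whose Kleene value is always its ultimate approximation.*
2. *No computable function of $|\varphi_{\mathbf t}|+|\varphi_{\mathbf f}|$ bounds the length of the shortest first order rule set that is a macro on all finite domains. Here auxiliary predicates are allowed, and equality is the only built-in relation.*

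*Proof.* For 1, describe a set $K$ of literals by two predicates for each argument, one per sign. Let $\tau(K)$ and $\upsilon(K)$ be the negation normal forms of $\varphi_{\mathbf t}$ and $\varphi_{\mathbf f}$, with argument literals read as membership in $K$. Call a set of literals *consistent* if it contains at most one literal of each atom, and *complete* if it contains at least one. With two further copies of the vocabulary, the sentence
$$K_1\text{ is consistent}\ \land\ \tau(K_1)\ \land\ K_1\subseteq K$$
entails
$$(K\subseteq K_2\ \land\ K_2\text{ is complete})\Rightarrow\upsilon(K_2).$$
Indeed, the literals of some exact interpretation lie between $K_1$ and $K_2$. That interpretation satisfies $\varphi_{\mathbf t}$, and hence $\varphi_{\mathbf f}$.

Lyndon's theorem gives an interpolant $\theta(K)$ that is positive in $K$. Substituting the literals back gives a sentence $\chi$. If $\widetilde T(\mathcal I)=\mathbf t$, taking $K_1=K=\mathrm{lo}(\mathcal I)$ shows that $\chi^{\mathcal I}=\mathbf t$. If $\widetilde T(\mathcal I)=\mathbf f$, taking $K=K_2=\mathrm{up}(\mathcal I)$ shows that $\chi^{\mathcal I}=\mathbf f$. In particular $\chi$ defines $T$, so by $\leq_p$-monotonicity it is $\mathbf u$ in all other cases.

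For 2, use the usual tableau sentence $\alpha$ of a deterministic Turing machine on empty input. Time steps and tape cells are indexed by a discrete linear order with endpoints, and the halting state is required to occur exactly at the last element. If the machine halts, then $\alpha$ has a model, and all its models have the same finite size $n$, which is at least the running time. Let $\beta$ say, with new symbols, that removing one element leaves a model of $\alpha$. Take $\bar P$ empty.

For a halting machine this problem is disjoint on all domains. So $T_{\alpha,\beta}$ is split on all domains. Let $\Pi$ be a first order macro for it with at most $k$ variables per rule. By Proposition 5.3, the function constructed in Proposition 4.6 satisfies $M(K_G)=1$ on $n$ elements and $M(K_G)=0$ on $n+1$ elements.

Membership of an argument literal in $K_G$ or $K_G^*$ depends only on its predicate and its sign. In the iterations defining $M(K_G)$, these literals therefore act as constants. Moreover, an equality formula with at most $k$ variables has a single quantifier-free equivalent on all sets with at least $k$ elements. By induction, each stage of these iterations is defined by the same quantifier-free formulas on all such sets. So $M(K_G)$ is the same for all domain sizes from $k$ onwards. Hence $k>n$.

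The two bodies of $T_{\alpha,\beta}$ are computable from the machine. A computable bound on the length of $\Pi$ would thus bound the running time of every halting machine, and decide the halting problem. ∎

## 7 Conclusion

We examined whether the macro view of templates extends to calls in recursive rules. For split templates it does under the stable semantics. Under the well-founded semantics, macros for split templates must solve interpolation problems. This gives an unconditional exponential lower bound on finite domains, an exact complexity-theoretic condition for languages with arbitrary monotone polynomial-time constructs, and an uncomputable growth in size for templates that are split on all domains.

The bounds apply to macros that preserve the surrounding rules and add only defined symbols. Proposition 4.3 shows that the second restriction cannot be dropped, since one guessed bit per call suffices. An implementation that wants to keep definitions deterministic can instead evaluate the calls directly, which takes polynomial time.

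We leave open whether statement (c) of Theorem 6.3 is equivalent to $\mathrm P=\mathrm{NP}$, to the separability of all disjoint NP sets, or to neither.

## References

Alon, N. and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1–22.

Baral, C., Dzifcak, J. and Takahashi, H. 2006. Macros, macro calls and use of ensembles in modular answer set programming. In *ICLP*.

Berkowitz, S. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bessiere, C., Katsirelos, G., Narodytska, N. and Walsh, T. 2009. Circuit complexity and decompositions of global constraints. In *IJCAI*.

Blamey, S. 1986. Partial logic. In *Handbook of Philosophical Logic*, vol. III. Reidel.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

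Dasseville, I., van der Hallen, M., Janssens, G. and Denecker, M. 2015. Semantics of templates in a compositional framework for building logics. *Theory and Practice of Logic Programming* 15. arXiv:1507.06778.

Denecker, M., Marek, V. and Truszczyński, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In *Logic-Based Artificial Intelligence*. Kluwer.

Denecker, M., Marek, V. and Truszczyński, M. 2004. Ultimate approximation and its application in nonmonotonic knowledge representation systems. *Information and Computation* 192.

Denecker, M. and Vennekens, J. 2007. Well-founded semantics and the algebraic theory of non-monotone inductive definitions. In *LPNMR*.

Fagin, R. 1974. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*. AMS.

Friedman, H. 1976. The complexity of explicit definitions. *Advances in Mathematics* 20.

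Grollmann, J. and Selman, A. L. 1988. Complexity measures for public-key cryptosystems. *SIAM Journal on Computing* 17.

Ianni, G., Ielpa, G., Pietramala, A., Santoro, M. C. and Calimeri, F. 2004. Enhancing answer set programming with templates. In *NMR*.

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A. and Sreenivasaiah, K. 2019. On the complexity of hazard-free circuits. *Journal of the ACM* 66. arXiv:1711.01904.

Ikenmeyer, C., Komarath, B. and Saurabh, N. 2023. Karchmer–Wigderson games for hazard-free computation. In *ITCS*.

Jukna, S. 2021. Notes on hazard-free circuits. *SIAM Journal on Discrete Mathematics* 35.

Krajíček, J. 1997. Interpolation theorems, lower bounds for proof systems, and independence results for bounded arithmetic. *Journal of Symbolic Logic* 62.

London Arazi, L. and Shpilka, A. 2024. On the complexity of hazard-free formulas. arXiv:2411.09026.

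Lyndon, R. C. 1959. An interpolation theorem in the predicate calculus. *Pacific Journal of Mathematics* 9.

Mundici, D. 1984. Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity. *Annals of Pure and Applied Logic* 27.

Reps, T., Loginov, A. and Sagiv, M. 2002. Semantic minimization of 3-valued propositional formulae. In *LICS*.

Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences* 47.
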